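\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}

\title{\bf When Does Smooth Drift Help?\\ Minimax Rates for Concave and Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bandits with finitely many arms whose rewards are $\beta$-H\"older in time, Jia, Xie, Kallus and Frazier conjectured that the minimax dynamic regret is $T^{(\beta+1)/(2\beta+1)}$, so that very smooth drift costs almost nothing. We show that this principle fails for concave bandits and for contextual bandits with a general policy class. In both problems the minimax regret is $\tilde\Theta(T^{3/5})$ for \emph{every} $\beta\ge2$, although the stationary regret is $\tilde\Theta(\sqrt T)$. We then show how to get below $T^{3/5}$. If a concave reward on an interval is also $\alpha$-H\"older in the action, with $\alpha\ge2$, the minimax regret is $T^{(s+1)/(2s+1)+o(1)}$, where
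\[1-\tfrac2s=\big(1-\tfrac2\alpha\big)\big(1-\tfrac2\beta\big).\]
If the whole data distribution of a contextual bandit drifts smoothly, and not only the values of the policies, an oracle-efficient algorithm has regret $\tilde O\big((k\log N)^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\big)$ with $k$ actions and $N$ policies. This rate is also optimal.
\end{abstract}

\section{Introduction}
A seller who sets a price, or a platform that chooses a recommendation rule, must learn in an environment that drifts. Jia, Xie, Kallus and Frazier \cite{JXKF} pointed out that the drift is often smooth. In their model the mean reward of each arm is a $\beta$-H\"older function of the normalized time $t/T$. For $k$ arms and $\beta=2$ they obtained regret $\tilde O(k^{4/5}T^{3/5})$, below the $T^{2/3}$ that is optimal for Lipschitz drift. They also proved a lower bound of order $T^{(\beta+1)/(2\beta+1)}$ and conjectured that it is always tight. Suk \cite{Suk} attained this rate with the smoothness imposed on the suboptimality gaps.

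These upper bounds are polynomial in the number of arms. But prices form a continuum, and recommendation rules are exponentially many. Without drift this does no harm: concave rewards allow $\tilde O(\sqrt T)$ regret, and a class of $N$ policies costs only a factor $\sqrt{\log N}$. Under Lipschitz drift, both problems again behave like a finite-armed bandit and have regret $T^{2/3}$ \cite{Wang,CLLW}. This leads to our first question.
\begin{center}
Q1: \emph{In these problems, does the regret approach $\sqrt T$ as the drift becomes smoother?}
\end{center}

It does not. The second derivative in time lowers the regret to $T^{3/5}$, and further derivatives give nothing. The reason is that a trend carries the optimum through the decision space. A stationary learner needs to know the reward accurately near one optimum. A learner who faces a trend needs to know it wherever the optimum passes, even if the trend itself is known.
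\begin{center}
Q2: \emph{What further structure makes higher smoothness useful, and at what rate?}
\end{center}

For concave rewards on an interval, smoothness in the action does so, and it combines with smoothness in time through a product formula. For contextual bandits, smoothness of the data distribution restores the finite-armed exponent.

\subsection{Our Contributions}
The table lists the minimax rates that we establish for all integers $\alpha,\beta\ge2$. The second row is sharp up to a factor $e^{O(\sqrt{\log T})}$. The others are sharp up to logarithms in $k$ and $T$, where in the last two rows $N\ge kT$ and $k\log N\le T$.
\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Minimax regret & Theorems\\
\midrule
Concave, fixed dimension & $T^{3/5}$ & \ref{thm:lb}, \ref{thm:restart}\\
Concave on $[0,1]$, $\alpha$-H\"older in the action & $T^{(s+1)/(2s+1)}$ & \ref{thm:lb}, \ref{thm:product}\\
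Contextual, smooth policy values & $(k\log N)^{2/5}\,T^{3/5}$ & \ref{thm:lbctx}, \ref{thm:restart}\\
Contextual, smooth distribution & $(k\log N)^{\beta/(2\beta+1)}\,T^{(\beta+1)/(2\beta+1)}$ & \ref{thm:lbctx}, \ref{thm:cascade}\\
\bottomrule
\end{tabular}
\end{center}
The \emph{effective smoothness} $s$ is defined by
\begin{equation}\label{eq:s}
\frac1s=\frac1\alpha+\frac1\beta-\frac2{\alpha\beta},
\qquad\text{equivalently}\qquad
1-\frac2s=\Big(1-\frac2\alpha\Big)\Big(1-\frac2\beta\Big).
\end{equation}

\begin{enumerate}
\item \textbf{Saturation at $T^{3/5}$.} Restarting any algorithm with $\sqrt T$ static regret gives $T^{3/5}$ dynamic regret, whatever the number of arms. This cannot be improved for strongly concave rewards with a known linear trend, nor for contextual bandits whose policy values are quadratic in time.
\item \textbf{The product formula.} By \eqref{eq:s}, $s=2$ whenever $\alpha=2$ or $\beta=2$, and the exponent tends to $1/2$ only if both tend to infinity. The upper bound rests on a combinatorial tiling lemma for the path of the optimal action. In dimension $O(\log T)$, smoothness in the action no longer helps (Proposition \ref{prop:highdim}).
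\item \textbf{A separation between two notions of drift.} Drift in contextual bandits is measured either through policy values or through the data distribution \cite{LWAL}. We show that the two notions have the same rate at $\beta=2$ and different rates for every $\beta\ge3$. Our algorithm for the second notion extrapolates a trend separately for each context and action, yet pays only $\log N$ for the policy class.
\end{enumerate}

\section{Formulation}
We write $[n]=\{1,\dots,n\}$ and use $x=t/T$ for normalized time. Constants $C,c,c_0,C_0$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\alpha$ and $\beta$. We assume that $T$ exceeds such a constant.

\subsection{The H\"older Class and Smooth Instances}
\begin{definition}[H\"older Class]
For an integer $\beta\ge1$, the class $\Sigma(\beta)$ consists of all $g:[0,1]\to\R$ for which $g,g',\dots,g^{(\beta-1)}$ exist and are $1$-Lipschitz. A sequence is \emph{$\beta$-H\"older} if it equals $(g(t/T))_{t\in[T]}$ for some $g\in\Sigma(\beta)$.
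\end{definition}
Up to the value of the Lipschitz constant, this is the class used in \cite{JXKF}.

\begin{definition}[Concave Instance]
Let $\mathcal A\subset\R^d$ be compact and convex. A \emph{$\beta$-H\"older concave instance} has a mean function $\mu:\mathcal A\times[0,1]\to[0,1]$ such that each $\mu(\cdot,x)$ is concave and each $\mu(a,\cdot)$ lies in $\Sigma(\beta)$. In round $t$ the learner picks $A_t\in\mathcal A$ and observes a reward $Y_t\in[0,1]$ with conditional mean $\mu(A_t,t/T)$. The family $\mathcal C(\alpha,\beta)$ consists of those instances with $\mathcal A=[0,1]$ and $\mu(\cdot,x)\in\Sigma(\alpha)$ for all $x$.
\end{definition}

\begin{definition}[Contextual Instance]
There are $k\ge2$ actions $0,\dots,k-1$ and a known class $\Pi$ of $N\ge2$ \emph{policies}, which map contexts to actions. Pairs $(Z_t,Y_t)\sim\mathcal D_t$ of a context and a reward vector in $[0,1]^k$ are drawn independently. The learner sees $Z_t$, picks $A_t$ and observes $Y_t(A_t)$. Let $V_t(\pi)=\E\,Y_t(\pi(Z_t))$. The instance is
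\begin{itemize}
\item \emph{$\beta$-value-smooth} if $(V_t(\pi))_t$ is $\beta$-H\"older for every $\pi\in\Pi$;
\item \emph{$\beta$-law-smooth} if $(\E\,h(Z_t,Y_t))_t$ is $\beta$-H\"older for every measurable $h$ with values in $[0,1]$.
\end{itemize}
\end{definition}
Law-smoothness implies value-smoothness. In both cases the contexts may drift, and no regression model for the rewards is assumed.

\subsection{The Regret}
The \emph{(dynamic) regret} in the two problems is
\[\sum_{t=1}^T\Big(\max_a\mu(a,t/T)-\E\,Y_t\Big)
\qquad\text{and}\qquad
\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V_t(\pi)-\E\,Y_t(A_t)\Big).\]
The \emph{static regret} is obtained by moving the maximum outside the sum. The \emph{minimax regret} of a family is the least worst-case dynamic regret of any algorithm, where for contextual bandits we take the worst class of at most $N$ policies. Algorithms may use $T$, $\alpha$ and $\beta$.

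\section{Related Work}
\noindent\textbf{Smooth Non-stationarity.}
Beyond \cite{JXKF,Suk}, the closest work is that of Akhtar, Roy and Gujar \cite{ARG} on Lipschitz bandits with H\"older gaps. They find the minimax rate for $\beta\le2$. Their guarantee stops improving at $\beta=2$, and they ask whether the minimax rate does too. We prove such saturation in two other models and do not settle theirs. Baby and Wang \cite{BW} exploit polynomial trends under full information.

\medskip\noindent\textbf{Concave Rewards.}
Besbes, Gur and Zeevi \cite{BGZ} introduced variation budgets and restarts in stochastic convex optimization, and Wang \cite{Wang} obtained $T^{2/3}$ with bandit feedback and an unknown budget. The conversion theorem of Akhavan et al.\ \cite{ALPT} covers H\"older exponents at most one. Chen and Gallego \cite{CG} obtain $T^{3/5}$ for pricing with one covariate whose effect is nonparametric. In our $T^{3/5}$ lower bound the effect of time is known and linear.

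\medskip\noindent\textbf{General Policy Classes.}
Luo et al.\ \cite{LWAL} and Chen et al.\ \cite{CLLW} study drifting contextual bandits under first-order variation measures. The algorithm of \cite{CLLW} is oracle-efficient and needs no tuning. Its guarantee on our families is $\tilde O(T^{2/3})$.

\medskip\noindent\textbf{Techniques.}
Lemma \ref{lem:assouad} is Assouad's method. Lemma \ref{lem:envelope} is an averaged form of the $O(\eps^{-1/2})$ bound for approximate solution paths \cite{GMLS}, and Lemma \ref{lem:tiling} is in the spirit of Davenport--Schinzel bounds \cite{SA}. Lemma \ref{lem:experts} uses the one-dimensional kernel of Bubeck, Lee and Eldan \cite{BLE}. Section \ref{sec:ctx} borrows layered data from Auer \cite{Auer}, counterfactual counts from Xu and Zeevi \cite{XZ}, and the control of variance by regret from Agarwal et al.\ \cite{Monster}.

\section{Lower Bounds}
Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.

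\subsection{Sweeping the Action Space}
We hide one bit in each of many small regions and let the trend move the optimum through all of them. For $v\in\{\pm1\}^m$, let $v^j$ be $v$ with bit $j$ flipped. For a mean function $\mu_v$, write $\gap_v(a,t)=\max_{a'}\mu_v(a',t/T)-\mu_v(a,t/T)$.

\begin{lemma}[Many Hidden Bits]\label{lem:assouad}
Let the instances $\mu_v$ have Bernoulli rewards with means in $[\frac14,\frac34]$. Suppose that
\begin{enumerate}
\item[(i)] $\sum_j(\mu_v-\mu_{v^j})^2\le m/(12T)$ pointwise for all $v$, and
\item[(ii)] there are disjoint sets $W_1,\dots,W_m$, each of at least $T/(8m)$ rounds, such that $\gap_v(a,t)+\gap_{v^j}(a,t)\ge g$ for all $v$, $a$, $j$ and $t\in W_j$.
\end{enumerate}
Then every algorithm has regret at least $gT/32$ on some $\mu_v$.
\end{lemma}
The proofs omitted from this section are in Appendix \ref{app:lb}.

\begin{theorem}[Lower Bound, Concave Rewards]\label{thm:lb}
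For integers $\alpha,\beta\ge2$, the minimax regret on $\mathcal C(\alpha,\beta)$ is $\Omega(T^{(s+1)/(2s+1)})$. For $\alpha=2$, the bound $\Omega(T^{3/5})$ holds already for rewards $f(a)+\lambda ax$, where $\lambda$ is known and $f$ is $\Omega(1)$-strongly concave.
\end{theorem}

\begin{proof}
Let $\psi(u)=\kappa(u-\frac12)\chi(u)$, with $\kappa\in(0,\frac14]$ so small that $|\psi''|\le1$. Set
\[\eps=T^{-s/(2s+1)},\qquad n=4\lceil\eps^{-1/\alpha}\rceil,\qquad q=\lceil\eps^{-(1-2/\alpha)/\beta}\rceil .\]
Split time into $q$ \emph{sweeps} $i=0,\dots,q-1$, with local time $u=qx-i\in[0,1]$. In sweep $i$ define
\begin{equation}\label{eq:sweep}
\mu_v(a,x)=\frac12+c_0\eps\Big[n^2\big(2au\chi(u)-a^2\big)+\chi(u)\sum_{j=n/4}^{3n/4-1}v_{ij}\,\psi(na-j)\Big].
\end{equation}
There are $m=nq/2$ bits, and $2\eps^{-1/s}\le m\le8\eps^{-1/s}$ by \eqref{eq:s}.

The sweeps join smoothly because $\chi$ vanishes near $0$ and $1$. The second derivative of the bracket in $a$ lies in $[-3n^2,-n^2]$, so $\mu_v$ is concave in $a$. The derivatives of $\mu_v-\frac12$ up to order $\alpha$ in $a$ are $O(c_0\eps n^\alpha)=O(c_0)$. Those up to order $\beta$ in $x$ are $O(c_0\eps n^2q^\beta)=O(c_0)$. For small $c_0$ the instances therefore lie in $\mathcal C(\alpha,\beta)$ and have means in $[\frac14,\frac34]$.

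At any point $(a,x)$ at most one bit matters, and flipping it changes the mean by at most $2c_0\eps$. Since $\eps^2T=\eps^{-1/s}$, condition (i) holds for small $c_0$.

Let $W_{ij}$ consist of the rounds of sweep $i$ with $nu-j\in[\frac14,\frac34]$. It has at least $T/(4m)-1\ge T/(8m)$ elements. In such a round $\chi(u)=1$, and the bracket has slope $n\kappa v_{ij}$ at $a=u$. Moving from $u$ by $\kappa/(3n)$ in the direction $v_{ij}$ raises the bracket by at least $\kappa^2/6$, and moving in the other direction cannot raise it. Thus every action has gap at least $c_0\eps\kappa^2/6$ for one of the two values of $v_{ij}$. Lemma \ref{lem:assouad} gives regret $\Omega(\eps T)$.

If $\alpha=2$ there is a single sweep, and the proof is unchanged when both factors $\chi(u)$ in \eqref{eq:sweep} are replaced by $1$. The modulus of concavity is at least $c_0\eps n^2\ge16c_0$.
\end{proof}

The construction explains the product formula. Smoothness in the action limits the number $n$ of regions. A trend that distinguishes $n$ regions needs amplitude $\eps n^2$. Smoothness in time then limits how often such a trend can be repeated. With more dimensions, the first limit disappears.

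\begin{proposition}[Logarithmic Dimension]\label{prop:highdim}
For every fixed $\alpha$ there is an action set of diameter $O(1)$ and dimension $O(\log T)$ on which the minimax regret is $\Omega(T^{3/5})$. This holds for concave rewards that are affine in time and whose derivatives in the action, of orders $1,\dots,\alpha$, have operator norm at most $1$.
\end{proposition}

\subsection{Contextual Bandits}
A \emph{cell} consists of a context $z$, a set $W$ of rounds and a hidden label $v\in\{0,\dots,k-1\}$. In round $t\in W$ the context $z$ occurs with probability $q_t$. The rewards are then Bernoulli, with mean $\frac12$ for action $0$ and mean $\frac12-c_t+2\gamma_t\one\{a=v\}$ for action $a\ne0$. Nothing else in the instance depends on $v$. We draw $v=0$ with probability $\frac34$, and otherwise draw $v$ uniformly from the nonzero labels. Different cells have independent labels. The \emph{excess} of a reward is its value minus $\frac12$.

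\begin{lemma}[Exploration Does Not Pay]\label{lem:cell}
Suppose that $0\le\gamma_t\le c_t\le\frac14$ and $\gamma_t^2\le\eps c_t$ on $W$, and that
\[G:=\sum_{t\in W}q_t(2\gamma_t-c_t)_+\le\frac{k-1}{48\eps}.\]
Then the expected total excess that any algorithm collects in the cell is at most $0$.
\end{lemma}

\begin{theorem}[Lower Bounds, Contextual Bandits]\label{thm:lbctx}
Let $H\ge1$ be an integer with $H(k-1)<T$.
\begin{enumerate}
\item[(a)] For some class of at most $Tk^H$ policies, every algorithm has regret $\Omega((kH)^{2/5}T^{3/5})$ on an instance that is $\beta$-value-smooth for all $\beta$. Its policy values are quadratic in time.
\item[(b)] For some class of $k^H$ policies, every algorithm has regret $\Omega((kH)^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)})$ on a $\beta$-law-smooth instance.
\end{enumerate}
\end{theorem}
For $N\ge kT$ with $k\log N\le T$, one can take $H=\lfloor\log_k(N/T)\rfloor\ge\log N/(2\log(kT))$.

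\begin{proof}[Proof of (a)]
The idea is to make a cell rare and costly to explore, except near the time at which it matters. Let $m=\lceil(T/(H(k-1)))^{1/5}\rceil\ge2$ and $\eps=1/(4m^2)$. For $j\in[m]$ put
\[\zeta_j=1+\big(mx-j+\tfrac12\big)^2,\qquad \omega_j=\min\{\zeta_j,m\}.\]
Each $(j,h)\in[m]\times[H]$ is the context of a cell with $W=[T]$ and
\[q_t=\frac1{12H\omega_j},\qquad\gamma_t=\eps\omega_j,\qquad c_t=\eps\omega_j^2 .\]
Since $\sum_j1/\omega_j\le1+\sum_j1/\zeta_j<6$, the cells have total probability below $\frac12$. Lemma \ref{lem:cell} applies, because
\[G=\frac{\eps}{12H}\sum_t(2-\omega_j)_+\le\frac{\eps T}{4Hm}\le\frac{k-1}{64\eps}.\]

Policies are indexed by $j\in[m]$ and $\sigma\in\{0,\dots,k-1\}^H$. Policy $\pi_{j,\sigma}$ plays $\sigma_h$ in context $(j,h)$ and $0$ in the other cells. The remaining probability goes to \emph{toll contexts}, one for each set $S$ of policy indices. There action $0$ has mean $\frac12$, the other actions pay $0$, and $\pi_{j,\sigma}$ plays action $\one\{(j,\sigma)\in S\}$. Include each index in $S$ independently, with the probability that lowers the value of $\pi_{j,\sigma}$ by exactly
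$\frac{\eps}{12H}|\{h:\sigma_h\ne0\}|(\zeta_j-\omega_j)$.
This is possible because the amount lies in $[0,\frac1{48}]$, and it does not involve the labels. Now
\[V_t(\pi_{j,\sigma})=\frac12+\frac{\eps}{12H}\sum_{h:\sigma_h\ne0}\big(2\cdot\one\{\sigma_h=v_{jh}\}-\zeta_j\big).\]
This is a quadratic in $x$ whose first two derivatives are bounded by $\frac1{24}$.

In every round some $j$ has $\zeta_j\le\frac54$. For this $j$, the policy with $\sigma_h=v_{jh}$ has expected excess at least $\frac{\eps}{12}\cdot\frac14\cdot\frac34=\frac\eps{64}$. The algorithm has nonpositive expected excess in the toll contexts. The same holds in each cell, by Lemma \ref{lem:cell} applied conditionally on the other labels. Its expected regret is therefore at least $\eps T/64$.
\end{proof}

\section{Upper Bounds via Short Descriptions of the Optimum}

\subsection{A $T^{3/5}$ Upper Bound for Any Number of Arms}
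The following lemma replaces the pairwise potential argument of \cite{JXKF} by a single convex function.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $J$ be an interval of rounds, cut into consecutive blocks $B$ of at most $b$ rounds. Let $\{g_a\}$ be a bounded family of functions on the normalized time span of $J$. Suppose that each $g_a'$ is $K$-Lipschitz and satisfies $|g_a'|\le K|J|/T$. Then
\[\sum_{t\in J}\sup_ag_a(t/T)-\sum_B\sup_a\sum_{t\in B}g_a(t/T)\le K(b/T)^2|J|.\]
\end{lemma}
\begin{proof}
Add $\frac K2(x-\min J/T)^2$ to every $g_a$. The left side is unchanged and every $g_a$ becomes convex. So $F=\sup_ag_a$ is convex, and its slope increases by at most $3K|J|/T$ in total. Let $x_B$ be the midpoint of the span of $B$, and let $\sigma_B$ be the increase of the slope of $F$ inside that span. By Jensen's inequality, $\sup_a\sum_{t\in B}g_a(t/T)\ge|B|F(x_B)$. Pair the rounds of $B$ symmetrically and use $F(x_B+u)+F(x_B-u)-2F(x_B)\le u\sigma_B$. The block contributes at most $\sigma_Bb^2/(8T)$, and we sum over $B$.
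\end{proof}

\begin{theorem}[Upper Bound, $\beta\ge2$]\label{thm:restart}
Suppose that the mean reward of every action, or the value of every policy, is $2$-H\"older. Suppose also that some algorithm has static regret at most $\sqrt{\Gamma b}$, with $\Gamma\ge1$, when run on any $b$ consecutive rounds. Then restarting it periodically gives dynamic regret $O(\Gamma^{2/5}T^{3/5})$. In particular, for all $\beta\ge2$ the minimax regret is $\tilde O(d^{14/5}T^{3/5})$ on concave instances and $O((k\log N)^{2/5}T^{3/5})$ on value-smooth instances.
\end{theorem}
\begin{proof}
We may assume $\Gamma\le T$. By Lemma \ref{lem:envelope} with $J=[T]$ and $K=1$, restarting every $b$ rounds gives regret at most $\lceil T/b\rceil\sqrt{\Gamma b}+b^2/T$. Take $b=\lceil\Gamma^{1/5}T^{4/5}\rceil$.

For any fixed sequence of $[0,1]$-valued convex losses on a convex body, observed with subgaussian noise, Theorem 1 of \cite{FHLM} gives static regret $d^{3.5}\sqrt b\,\mathrm{polylog}(b,d)$ with probability $1-1/b$. We apply it in the affine hull of $\mathcal A$. For contextual bandits, EXP4 has static regret $O(\sqrt{bk\log N})$ on any data sequence \cite{ACFS}.
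\end{proof}

\subsection{The Product Formula}
A \emph{path} is a map $p:[T]\to[0,1]$. We first bound the regret in terms of any finite set of paths, and then find a small set that contains a good path for every instance.

\begin{lemma}[Generic Upper Bound]\label{lem:experts}
For every finite set $\mathcal P$ of at least two paths there is an algorithm such that, on every instance in $\mathcal C(\alpha,\beta)$,
\[\max_{p\in\mathcal P}\sum_t\mu(p(t),t/T)-\E\sum_tY_t\le C\sqrt{T\log T\,\log|\mathcal P|}.\]
\end{lemma}

\begin{proposition}[Few Paths Suffice]\label{prop:paths}
Let $\eps=T^{-s/(2s+1)}$ and $Q=e^{C\sqrt{\log T}}$. There is a set $\mathcal P$ of paths with $\log|\mathcal P|\le Q\eps^{-1/s}$ such that, on every instance in $\mathcal C(\alpha,\beta)$, some path in $\mathcal P$ has regret at most $Q\eps T$.
\end{proposition}

Since $\sqrt{T\eps^{-1/s}}=\eps T$, these two statements give the main result of this section.

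\begin{theorem}[Optimal Exponent]\label{thm:product}
For integers $\alpha,\beta\ge2$, the minimax regret on $\mathcal C(\alpha,\beta)$ is at most $T^{(s+1)/(2s+1)}e^{C\sqrt{\log T}}$.
\end{theorem}

To prove Proposition \ref{prop:paths}, we tile the action--time plane. Let $a^*(t)$ be an optimal action in round $t$. A \emph{box} is a product $A\times J$ of a nondegenerate closed interval of actions and an interval of rounds. Round $t$ is \emph{low} for $A$ if $a^*(t)\le\min A$, and \emph{high} if $a^*(t)\ge\max A$.

\begin{definition}[Three Types of Box]
Fix integers $R,D\ge1$. A box $A\times J$ is \emph{idle} if its rounds are all low or all high. It is \emph{swept} if $J$ contains $\beta+1$ rounds that, in time order, alternate between low and high. It is \emph{thin} if $A$ has length $R^{-D}$.
\end{definition}

Each type is easy for a different reason. In an idle box an endpoint is optimal. In a thin box $\mu$ is close to a polynomial in the action. In a swept box, reward differences change sign so often that their time derivatives must be small, and Lemma \ref{lem:envelope} applies with a small $K$.

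\begin{lemma}[Key Lemma: Tiling]\label{lem:tiling}
For any path $a^*$ and any interval $J_0$ of rounds, $[0,1]\times J_0$ can be tiled by at most $(2\beta R)^D$ idle, swept or thin boxes, whose action intervals have endpoints in $R^{-D}\mathbb Z$. Moreover, each round belongs to at most $2R\,3^D$ boxes that are not idle.
\end{lemma}
\begin{proof}
We describe how to refine a \emph{pending} box $A\times J$, starting from $[0,1]\times J_0$. Split $A$ into $R$ equal intervals. Those that form a swept box with $J$ are final. List the others from left to right as $A_1,\dots,A_h$.

For each $i$, the low and high rounds of $A_i$ in $J$ form at most $\beta$ runs. So $J$ can be cut into at most $\beta$ intervals, each with no high round or with no low round. Call the rounds in intervals with no high round \emph{$i$-left}, and all other rounds \emph{$i$-right}. Then $a^*(t)<\max A_i$ in $i$-left rounds and $a^*(t)>\min A_i$ in $i$-right rounds. By convention every round is $0$-right and $(h+1)$-left, with $\min A_0=-\infty$ and $\max A_{h+1}=\infty$.

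Now cut $A_i\times J$ at the cut points of its two \emph{neighbours} $i-1$ and $i+1$. This gives at most $2\beta-1$ boxes. If the rounds of such a box are $(i-1)$-left, they are all low for $A_i$. If they are $(i+1)$-right, they are all high. In both cases the box is idle and final. Otherwise we declare it pending, and all its rounds satisfy
\[\min A_{i-1}<a^*(t)<\max A_{i+1}.\]
These open intervals are disjoint for indices that differ by $3$ or more. Hence one refinement creates at most $2\beta R$ boxes, and each round lies in at most three new pending boxes.

After $D$ generations the pending boxes are thin. A given round lies in at most $3^D$ of them, and in at most $\sum_{i<D}R\,3^i$ of the boxes made final as swept.
\end{proof}

Appendix \ref{app:concave} completes the proofs of Lemma \ref{lem:experts} and Proposition \ref{prop:paths}.

\section{Contextual Bandits with a Smooth Distribution}\label{sec:ctx}
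Under law-smoothness, the value of a policy can be assembled from pieces observed at different times. For each context, we extrapolate from the times at which we would have played the same action. The difficulty is that the weight of an observation then depends on later decisions, which may depend on that observation. We remove this dependence by running several \emph{levels} side by side, each steered by the rewards of the level below it.

\subsection{The Cascade Algorithm}
Let $\Lambda=\log(NT)$. We may assume $k\Lambda\le T$, since the bound below is trivial otherwise. Set
\[\eps=(k\Lambda/T)^{\beta/(2\beta+1)},\qquad M=\lceil k/\eps\rceil,\]
and let $\bar m$ be the least power of two that is at least $\Lambda/\eps$.

\medskip\noindent\textbf{Schedule.} The first $M$ rounds are played arbitrarily. They are followed by \emph{epochs}, each made of $M$ \emph{slots} of $m$ rounds, where $m$ takes the successive values $1,2,4,\dots,\bar m,\bar m,\dots$. An epoch thus starts after $t_0\ge Mm$ rounds. In each slot, position $1$ belongs to level $0$, and the positions in $(2^{\ell-1},2^\ell]$ belong to level $\ell$, for $1\le\ell\le\log_2m$. Let $m_\ell$ be the number of positions of level $\ell$. In slot $i$, level $\ell$ follows a single policy $\pi_{\ell,i}$.

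\medskip\noindent\textbf{Weights.} Let $\phi_j=(1,j,\dots,j^{\beta-1})^\top$. For a level $\ell$, slot $i$, context $z$ and action $a$, put
\[S=\{j<i:\pi_{\ell,j}(z)=a\},\qquad \Phi=\sum_{j\in S}\phi_j\phi_j^\top .\]
Call $(z,a)$ \emph{covered} if $|S|\ge\beta$ and $\phi_i^\top\Phi^{-1}\phi_i\le1$. In this case, define the least-squares weights and the \emph{width} by
\[\lambda_j(z,a)=\one\{j\in S\}\,\phi_i^\top\Phi^{-1}\phi_j,\qquad w_{\ell,i}(z,a)=\phi_i^\top\Phi^{-1}\phi_i=\sum_j\lambda_j(z,a)^2 .\]
Otherwise let all $\lambda_j(z,a)=0$ and $w_{\ell,i}(z,a)=1$. We suppress the dependence of $\lambda_j$ on $\ell$ and $i$.

\medskip\noindent\textbf{Decisions.} Let $T_{\ell,j}$ be the set of rounds of level $\ell$ in slot $j$. Split the $Mm$ rounds before the epoch into the progressions $B_i=\{t_0-Mm+i+hM:0\le h<m\}$, $i\in[M]$. Define
\begin{align*}
\hat V_{\ell,i}(\pi)&=\frac1{m_\ell}\sum_{j<i}\sum_{t\in T_{\ell,j}}\lambda_j(Z_t,\pi(Z_t))\,Y_t(A_t),&
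\hat w_{\ell,i}(\pi)&=\frac1m\sum_{t\in B_i}w_{\ell,i}(Z_t,\pi(Z_t)),
\end{align*}
and $\hat V_{-1,i}=0$. With $C_0$ from Lemma \ref{lem:clean}, the algorithm chooses
\begin{equation}\label{eq:rule}
\pi_{\ell,i}\in\arg\max_{\pi\in\Pi}\ \hat V_{\ell-1,i}(\pi)+8C_0\,\hat w_{\ell,i}(\pi),
\end{equation}
breaking ties by a fixed rule. The objective is a sum of known functions of the pairs $(Z_t,\pi(Z_t))$. So \eqref{eq:rule} is one call to a cost-sensitive classification oracle for $\Pi$.

\subsection{The Regret Bound}
\begin{theorem}[Upper Bound, Smooth Distribution]\label{thm:cascade}
For every integer $\beta\ge1$, the Cascade algorithm makes at most one oracle call per round. On every $\beta$-law-smooth instance, its regret is
\[O\big((k\log(NT))^{\beta/(2\beta+1)}\,T^{(\beta+1)/(2\beta+1)}\log^2T\big).\]
\end{theorem}

Let $V_{(i)}$ denote the value function in the first round of slot $i$, and let $u_{\ell,i}=\hat w_{\ell,i}(\pi_{\ell,i})$. The following lemma is proved in Appendix \ref{app:ctx}.

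\begin{lemma}[Clean Event]\label{lem:clean}
There is a constant $C_0\ge1$ such that, with probability at least $1-1/T$, the following holds in all epochs with $m\ge\beta$. For all levels $\ell$, all $\pi\in\Pi$, and with $i$ ranging over the slots completed by time $T$,
\begin{align}
|\hat V_{\ell,i}(\pi)-V_{(i)}(\pi)|&\le C_0\big(\hat w_{\ell,i}(\pi)+\Lambda2^{-\ell}\big),\label{eq:acc}\\
\textstyle\sum_iu_{\ell,i}&\le C\big(k\log M+M\Lambda/m\big).\label{eq:pot}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cascade}]
Since $k\Lambda/T=\eps^{2+1/\beta}$, the quantities $M$, $\bar m$ and $k\Lambda/\eps$ are all $O(\eps T)$. We may therefore ignore the first $M$ rounds, the epochs with $m<\beta$, a final incomplete slot, and the failure of the clean event.

Fix a slot and drop the index $i$. Let $g(\pi)=\max V-V(\pi)$, and define
\[e_{-1}=1,\qquad e_\ell=\tfrac14e_{\ell-1}+C_0(u_\ell+\Lambda2^{-\ell}).\]
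We claim that $|\hat V_\ell(\pi)-V(\pi)|\le\frac12g(\pi)+e_\ell$ for all $\pi$. This is clear for $\ell=-1$. If it holds for $\ell-1$, then \eqref{eq:rule} gives, for every $\pi$,
\begin{equation}\label{eq:step}
\tfrac12g(\pi_\ell)+8C_0\hat w_\ell(\pi)\le\tfrac32g(\pi)+2e_{\ell-1}+8C_0u_\ell .
\end{equation}
Hence $C_0\hat w_\ell(\pi)\le\frac3{16}g(\pi)+\frac14e_{\ell-1}+C_0u_\ell$, and \eqref{eq:acc} proves the claim for $\ell$.

Taking $\pi$ optimal in \eqref{eq:step} gives $g(\pi_\ell)\le16e_\ell$. The recursion gives
\[\sum_{\ell\ge0}2^\ell e_\ell\le\tfrac12+2C_0\sum_{\ell\ge0}(2^\ell u_\ell+\Lambda).\]
Level $\ell$ has at most $2^\ell$ rounds in the slot, and values change by at most $m/T=O(\eps)$ within it. Summing over the slots and using \eqref{eq:pot}, the regret of an epoch is
\[O\big(M\Lambda\log T+mk\log M+Mm\eps\big)=O\big(k\Lambda\eps^{-1}\log T\big).\]
There are $O(\log T+\eps^2T/(k\Lambda))$ epochs, so the total is $O(\eps T\log^2T)$.
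\end{proof}

\section{Conclusions and Future Directions}
The exponent $3/5$, found in \cite{JXKF} for finitely many arms, is attainable in every problem with $\sqrt T$ static regret under drift. For concave and contextual bandits it is the best that smooth mean rewards alone can give. Going below it takes smoothness of something else, such as the dependence on the action or the data distribution.

Three questions remain. The exponent for smooth concave rewards in a fixed dimension $d\ge2$ is unknown when $\alpha,\beta>2$. The algorithm behind Theorem \ref{thm:product} is not computationally efficient. Finally, Theorems \ref{thm:product} and \ref{thm:cascade} use the smoothness parameters, and we have not addressed adaptation to them.

\appendix
\section{Proofs of the Lower Bounds}\label{app:lb}
We use that Bernoulli laws with means $p,q\in[\frac14,\frac34]$ have KL divergence at most $6(p-q)^2$. Let $P_v$ be the law of the history, including the algorithm's random seed, under instance $v$.

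\begin{proof}[Proof of Lemma \ref{lem:assouad}]
By the chain rule and (i), $\sum_j\KL(P_v\|P_{v^j})\le m/2$. By the inequalities of Pinsker and Jensen, the average over $j$ of $\mathrm{TV}(P_v,P_{v^j})$ is at most $\frac12$. For $t\in W_j$, condition (ii) gives
\[\E_v\,\gap_v(A_t,t)+\E_{v^j}\,\gap_{v^j}(A_t,t)\ge g\big(1-\mathrm{TV}(P_v,P_{v^j})\big).\]
Sum over $t\in W_j$ and $j$, and average over $v$. Twice the average regret is at least $g\cdot\frac T{8m}\cdot\frac m2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:highdim}]
Let $m=\lceil T^{1/5}\rceil$ and $u_j=(j-\frac12)/m$. Choose unit vectors $\xi_1,\dots,\xi_m$ in dimension $O(\log m)$ with pairwise inner products at most $\frac12$. Normalized random sign vectors have this property with positive probability. Actions are points $(y_1,y_2,\xi,z)$ of
$\mathcal A=\mathrm{conv}\{(u_j,u_j^2,\xi_j):j\in[m]\}\times[-1,1]$, and
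\[\mu_v=\frac12+c_0\Big[2xy_1-y_2-\frac1{m^2}\sum_j\big(v_jz+16\langle\xi,\xi_j\rangle-15\big)_+^{\alpha+1}\Big].\]
This is concave in the action and affine in $x$. Term $j$ of the sum vanishes unless $\langle\xi,\xi_j\rangle>\frac78$. Since $\|\xi_i+\xi_j\|\le\sqrt3<\frac74$ for $i\ne j$, at most one term is nonzero at any action. For small $c_0$ this gives the bounds on the means and derivatives. It also gives condition (i) of Lemma \ref{lem:assouad}, because $T\le m^5$.

Let $W_j$ be the rounds with $|x-u_j|\le1/(4m)$. Write $(y_1,y_2,\xi)$ as a convex combination of the generating points, with weights $\rho_i$. Then $2xy_1-y_2=x^2-\sum_i\rho_i(x-u_i)^2$. On $W_j$ we have $(x-u_i)^2-(x-u_j)^2\ge1/(2m^2)$ for $i\ne j$. We compare with the action given by $\rho_j=1$ and $z=-v_j$, at which the sum in $\mu_v$ vanishes. If $\rho_j\le\frac{63}{64}$, the gap is at least $c_0/(128m^2)$. Otherwise $\langle\xi,\xi_j\rangle\ge\frac{31}{32}$, and for the sign with $v_jz\ge0$ the gap is at least $c_02^{-\alpha-1}/m^2$. So (ii) holds with $g=\Omega(m^{-2})$.
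\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
Let $E_{t,a}$ be the event that the algorithm would play $a$ in round $t$ if it saw $z$. It is determined by the earlier history and the seed. Under label $0$ the expected excess is $-R_0$, where
\[R_0=\sum_{t\in W}\sum_{a\ne0}q_tc_tP_0(E_{t,a}).\]
By the chain rule and $\gamma_t^2\le\eps c_t$, we have $\sum_{v\ne0}\KL(P_0\|P_v)\le24\eps R_0$. For any event $E$, the Hellinger bound $(\sqrt{P_v(E)}-\sqrt{P_0(E)})^2\le\KL(P_0\|P_v)$ gives $P_v(E)\le2P_0(E)+2\KL(P_0\|P_v)$.

Under a label $v\ne0$ the expected excess is at most $\sum_tq_t(2\gamma_t-c_t)_+P_v(E_{t,v})$. Since $(2\gamma_t-c_t)_+\le c_t$, the sum of these bounds over $v\ne0$ is at most $2R_0+48\eps GR_0\le3(k-1)R_0$. Averaging over the label gives at most $-\frac34R_0+\frac34R_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lbctx}(b)]
Let contexts be uniform on $[H]$, and let $\Pi$ contain all $k^H$ maps. Put $m=\lceil(T/(H(k-1)))^{1/(2\beta+1)}\rceil$ and $\eps=c_0m^{-\beta}$. For $j\in[m]$, the context $h$ and the rounds with $mx\in(j-1,j]$ form a cell, with $q_t=1/H$ and $\gamma_t=c_t=\eps\chi(mx-j+1)$.

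In these rounds take $\mathcal D_t=(1-2\gamma_t)\mathcal D^0+2\gamma_t\mathcal D^j$. Under $\mathcal D^0$ all rewards are fair coins. Under $\mathcal D^j$ action $0$ pays a fair coin, and action $a\ne0$ pays $\one\{a=v_{jh}\}$ in context $h$. The means are those of a cell, and the instance is $\beta$-law-smooth for small $c_0$.

We have $G\le2\eps T/(Hm)\le(k-1)/(48\eps)$ for small $c_0$, so the algorithm's expected excess is at most $0$. The policy $h\mapsto v_{jh}$ has expected excess $\gamma_t/4$. Hence the regret is at least $\frac14\sum_t\gamma_t=\Omega(\eps T)$.
\end{proof}

\section{Proofs for the Product Formula}\label{app:concave}
\begin{proof}[Proof of Lemma \ref{lem:experts}]
We run exponential weights on $\mathcal P$ with learning rate $\eta$. Fix a round $t$ and condition on the past. Let $\rho$ be the current distribution on $\mathcal P$, let $\bar a=\sum_p\rho(p)p(t)$, and let $f=1-\mu(\cdot,t/T)$. The loss $f$ is convex and $1$-Lipschitz.

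Let $I_p$ be the segment between $\bar a$ and $p(t)$, enlarged within $[0,1]$ to length $1/T$ if it is shorter. Let $K_p$ be the uniform density on $I_p$, and let $\bar K=\sum_p\rho(p)K_p$. Draw $A_t$ from $\bar K$, and give path $p$ the nonnegative loss estimate
\[\hat f(p)=(1-Y_t)K_p(A_t)/\bar K(A_t).\]
Then $\E\sum_p\rho(p)\hat f(p)=\E f(A_t)$. Also $\E\hat f(p)$ is the average of $f$ on $I_p$, which is at most $\frac12f(\bar a)+\frac12f(p(t))+1/T$. Since $|\E A_t-\bar a|\le1/T$, Jensen's inequality gives $f(\bar a)\le\E f(A_t)+1/T$. Therefore
\[\E f(A_t)-f(p(t))\le2\,\E\Big[\sum_{p'}\rho(p')\hat f(p')-\hat f(p)\Big]+\frac3T .\]
Every $I_p$ contains $\bar a$, so
\[\E\sum_p\rho(p)\hat f(p)^2\le\int_0^1\max_pK_p(a)\,da\le\int_0^1\min\Big\{T,\frac1{|a-\bar a|}\Big\}\,da\le2+2\log T.\]
For nonnegative losses, exponential weights has regret at most $\eta^{-1}\log|\mathcal P|+\frac\eta2\sum_t\sum_p\rho(p)\hat f(p)^2$. The quantity in the lemma is thus at most $2\eta^{-1}\log|\mathcal P|+2\eta T(1+\log T)+3$. Optimize over $\eta$.
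\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:paths}]
Set $n=\eps^{-1/\alpha}$, $\delta=\eps^{1/s}$ and $\Delta=n\delta$. By \eqref{eq:s},
\begin{equation}\label{eq:scales}
\Delta^\beta=\eps n^2\le1,\qquad\Delta^{\beta-2}\delta^2=\eps,\qquad\delta^\beta\le\eps .
\end{equation}
Cut $[T]$ into at most $2/\Delta$ epochs of at most $\lceil\Delta T\rceil$ rounds. Tile each epoch by Lemma \ref{lem:tiling}, with $D=\lceil\sqrt{\log T}\rceil$ and $R=\lceil n^{1/D}\rceil$. Then $n\le R^D\le2^Dn$, so there are at most $2(4\beta)^D/\delta$ boxes in all. Each round belongs to at most $Q_1:=2R\,3^D=e^{O(\sqrt{\log T})}$ non-idle boxes.

Cut the rounds of each non-idle box into blocks of $b=\lceil\delta T\rceil\le2\delta T$ rounds, the last possibly shorter. An idle box counts as one block. The total number of blocks is at most
\[n_{\rm bl}:=\big(2(4\beta)^D+Q_1\big)/\delta .\]

\emph{Step 1: a rule for each box.} For each box $A\times J$ we choose actions $a_A(t)\in A$, $t\in J$. We show that their \emph{local loss}
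\[\sum_{t\in J}\Big[\max_{a\in A}\mu(a,t/T)-\mu(a_A(t),t/T)\Big]\]
is $0$ if the box is idle and at most $C\eps|J|$ otherwise.

By concavity, $\mu(\cdot,t/T)$ is nonincreasing on $A$ in low rounds and nondecreasing on $A$ in high rounds. So in an idle box a fixed endpoint has local loss $0$.

In a swept box, let $g_a(x)=\mu(a,x)-\mu(\min A,x)$ for $a\in A$. This is nonpositive in low rounds and nonnegative in high rounds, so it alternates weakly in sign at $\beta+1$ points. By the mean value theorem, $g_a^{(j)}$ alternates weakly at $\beta+1-j$ points. Hence $g_a^{(j)}$ has a zero in the span of $J$ for each $j\le\beta-1$. Put $\theta=|J|/T\le2\Delta$. Since $g_a^{(\beta-1)}$ is $2$-Lipschitz, integrating repeatedly from these zeros shows that, on the span of $J$, the function $g_a'$ is $K$-Lipschitz and bounded by $K\theta$, where $K=2\theta^{\beta-2}$. By Lemma \ref{lem:envelope} and \eqref{eq:scales}, playing the best fixed action of $A$ on each block has local loss at most $C\eps|J|$. We round $a_A(t)-\min A$ down to a multiple of $1/T$, which costs at most $1/T\le\eps$ per round.

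In a thin box, consider a block $\{t_1,\dots,t_2\}$ and the rectangle $A\times[(t_1-1)/T,\,t_2/T]$. Let $I_a$ and $I_x$ denote polynomial interpolation at $\alpha$ and $\beta$ equally spaced nodes on its two sides. These operators have bounded norm, and $\mu-I_aI_x\mu=(\mu-I_a\mu)+I_a(\mu-I_x\mu)$. So $I_aI_x\mu$ is within $C(n^{-\alpha}+\delta^\beta)\le C\eps$ of $\mu$ on the rectangle. This remains true after rounding the $\alpha\beta$ node values to multiples of $1/T$. Let $a_A(t)$ be the least maximizer over $A$ of the rounded polynomial at $x=t/T$. It loses at most $C\eps$ per round.

\emph{Step 2: adding the rules.} The boxes that contain round $t$ tile $[0,1]$. Define
\[p(t)=\sum_A\big(a_A(t)-\min A\big)\in[0,1],\]
where the sum is over these boxes. Write $f=\mu(\cdot,t/T)$ and $E=\bigcup_A[\min A,a_A(t)]$. The set $E$ has measure $p(t)$ and $f'$ is nonincreasing, so
\[f(p(t))-f(0)\ge\int_Ef'=\sum_A\big[f(a_A(t))-f(\min A)\big].\]
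On the other hand,
\[\max f-f(0)=\int_0^1(f')_+=\sum_A\big[\max_Af-f(\min A)\big].\]
Subtracting, the regret of $p$ is at most the sum of the local losses, which is at most $C\eps Q_1T$.

\emph{Step 3: counting.} The path $p$ is a sum of at most $n_{\rm bl}$ terms, each equal to $a_A(t)-\min A$ on one block and to $0$ elsewhere. A term is determined by its type, its block, its interval $A$, and at most $\alpha\beta$ multiples of $1/T$ in $[0,1]$. So the terms come from a list of size $T^{O(1)}$ that does not depend on the instance. Let $\mathcal P$ be the set of $[0,1]$-valued sums of at most $n_{\rm bl}$ terms from this list. Then $\log|\mathcal P|=O(n_{\rm bl}\log T)\le Q\eps^{-1/s}$.
\end{proof}

\section{Proof of Lemma \ref{lem:clean}: The Clean Event}\label{app:ctx}
We first show that polynomial extrapolation does not amplify the approximation error, however the nodes are placed. Let $\nabla$ denote the forward difference.

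\begin{lemma}[Extrapolation from Arbitrary Nodes]\label{lem:extra}
Let $f$ be a real sequence on an interval $W$ of integers. Let $P$ be its least-squares polynomial of degree less than $\beta$ on any set of at least $\beta$ points of $W$. Then
\[\max_W|f-P|\le\mathcal E(f):=|W|^{\beta-1}\sum_t|\nabla^\beta f_t|,\]
where the sum is over the differences contained in $W$.
\end{lemma}
\begin{proof}
By Cramer's rule and the Cauchy--Binet formula, $P$ is a convex combination of the polynomials that interpolate $f$ at $\beta$ of the points \cite{BT}. So we may assume that there are exactly $\beta$ points $t_1,\dots,t_\beta$. In terms of divided differences, the error at any other $t\in W$ is
\[\big(f[t,t_2,\dots,t_\beta]-f[t_1,\dots,t_\beta]\big)\prod_{i\ge2}(t-t_i).\]
A divided difference at integer nodes is a convex combination of divided differences of the same order at consecutive integers in their span (the refinement property, see \cite{dB}). Here the latter equal $\nabla^{\beta-1}f/(\beta-1)!$, and any two of them differ by at most $\sum_t|\nabla^\beta f_t|$.
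\end{proof}

Fix an epoch with $m\ge\beta$, and let $W=(t_0-Mm,\,t_0+Mm]\cap[T]$. Then $|W|/T\le8\eps^{1/\beta}$. We also use $\eps\le2\Lambda/m$ and $m/T\le\eps$. None of the bounds below depends on the coefficient of $\hat w$ in \eqref{eq:rule}, so the choice of $C_0$ is not circular.

\medskip\noindent\textbf{Densities.}
Let $\nu$ be the sum of the laws of $Z_1,\dots,Z_T$. Let $p_t$ be the density of $Z_t$ with respect to $\nu$, and let $f^\pi_t(z)=p_t(z)\,\E[Y_t(\pi(z))\mid Z_t=z]$. A $\beta$-H\"older sequence has $\beta$-th differences of size at most $T^{-\beta}$. Apply law-smoothness to $\one\{z\in E\}$ and to $\one\{z\in E\}y(\pi(z))$, where $E$ is the set on which the relevant difference is positive, or negative. This gives $\int|\nabla^\beta p_t|\,d\nu\le2T^{-\beta}$, and the same for $f_t^\pi$. Hence
\begin{equation}\label{eq:E}
\int\mathcal E(p_\cdot(z))\,d\nu\le C\eps,\qquad\int\mathcal E(f^\pi_\cdot(z))\,d\nu\le C\eps .
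\end{equation}

\noindent\textbf{Past contexts dominate present ones.}
Let $p^*(z)=\max_{t\in W}p_t(z)$ and $m'=\lfloor m/\beta\rfloor\ge m/(2\beta)$. The first $\beta m'$ elements of $B_i$ split into $m'$ progressions of $\beta$ points, with spacing $m'M\ge|W|/(4\beta)$. Their Lagrange basis polynomials are bounded on $W$ by $(4\beta)^{\beta-1}$. Apply Lemma \ref{lem:extra} to each progression and average. Since $p_t\ge0$, we get
\begin{equation}\label{eq:dom}
p^*(z)\le\frac Cm\sum_{t\in B_i}p_t(z)+\mathcal E(p_\cdot(z)).
\end{equation}
In particular, $\int p^*d\nu\le C$. Define $\bar w_{\ell,i}(\pi)=\int w_{\ell,i}(z,\pi(z))\,p^*(z)\,d\nu$.

The function $w_{\ell,i}$ is determined by the contexts in $B_1,\dots,B_{i-1}$ and the pairs $(Z_t,Y_t)$ of the current epoch. It is therefore independent of the contexts in $B_i$, and it takes values in $[0,1]$. By the multiplicative Chernoff bounds, \eqref{eq:E} and \eqref{eq:dom}, for fixed $\ell,i,\pi$ we have, with probability at least $1-(NT)^{-3}$,
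\begin{equation}\label{eq:w}
\bar w_{\ell,i}(\pi)\le C\big(\hat w_{\ell,i}(\pi)+\Lambda/m\big),\qquad
\hat w_{\ell,i}(\pi)\le2\bar w_{\ell,i}(\pi)+C\Lambda/m .
\end{equation}

\noindent\textbf{Accuracy.}
Fix $\ell,i,\pi$. Condition on the contexts before the epoch and on the pairs $(Z_t,Y_t)$ in all rounds of the epoch with level below $\ell$. By \eqref{eq:rule} and induction, this determines the policies $\pi_{\ell,j}$ for \emph{all} $j$, and hence all weights of level $\ell$. The pairs at level $\ell$ remain independent with laws $\mathcal D_t$. In every nonzero term of $\hat V_{\ell,i}(\pi)$ we have $A_t=\pi(Z_t)$.

Fix a position of level $\ell$, and let $\tau_j$ be the round at that position in slot $j$. The conditional mean of $\hat V_{\ell,i}(\pi)$ is the average over positions of
\[\int\sum_{j<i}\lambda_j(z,\pi(z))\,f^\pi_{\tau_j}(z)\,d\nu .\]
Since $\tau_j$ is affine in $j$, the integrand is a least-squares polynomial extrapolation to time $\tau_i$ whenever $(z,\pi(z))$ is covered. By Lemma \ref{lem:extra} it is then within $\mathcal E(f_\cdot^\pi(z))$ of $f^\pi_{\tau_i}(z)$. If the pair is not covered, the integrand is $0$, and $0\le f^\pi_{\tau_i}(z)\le p^*(z)=w_{\ell,i}(z,\pi(z))p^*(z)$. Finally, $\int f^\pi_{\tau_i}d\nu=V_{\tau_i}(\pi)$ is within $m/T$ of $V_{(i)}(\pi)$. By \eqref{eq:E}, the bias is at most $\bar w_{\ell,i}(\pi)+C\eps$.

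Each summand of $\hat V_{\ell,i}(\pi)$ has absolute value at most $1/m_\ell$. The conditional variance is at most
\[\frac1{m_\ell}\int\sum_j\lambda_j(z,\pi(z))^2\,p^*(z)\,d\nu\le\frac{\bar w_{\ell,i}(\pi)}{m_\ell}.\]
By Bernstein's inequality and $m_\ell\ge2^{\ell-1}$, with probability at least $1-(NT)^{-3}$,
\[|\hat V_{\ell,i}(\pi)-V_{(i)}(\pi)|\le C\big(\bar w_{\ell,i}(\pi)+\Lambda2^{-\ell}\big).\]
Together with \eqref{eq:w}, this is \eqref{eq:acc}. There are at most $NT$ choices of epoch, complete slot, level and policy. So all these events hold together with probability at least $1-1/T$.

\medskip\noindent\textbf{Total width.}
Fix $\ell$, $z$ and $a$, and consider the slots $i$ with $\pi_{\ell,i}(z)=a$. The first $\beta$ of them contribute at most $\beta$ to the sum of the widths $w_{\ell,i}(z,a)$. After them, $\Phi$ is a positive definite integer matrix, so $\det\Phi\ge1$. Each later slot multiplies $\det\Phi$ by $1+y$, where $y=\phi_i^\top\Phi^{-1}\phi_i$, and contributes $\min\{1,y\}\le2\log(1+y)$. The determinant never exceeds $M^{2\beta^2}$. Summing over the $k$ actions,
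\[\sum_iw_{\ell,i}(z,\pi_{\ell,i}(z))\le Ck\log M\qquad\text{for every }z.\]
Integrating against $p^*$ gives $\sum_i\bar w_{\ell,i}(\pi_{\ell,i})\le Ck\log M$. The second inequality in \eqref{eq:w} now yields \eqref{eq:pot}. \qed

\end{document}
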